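\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\one}{\mathbf{1}}

\begin{document}
\title{\bf Row-selection preconditioners of optimal worst-case size for the indefinite least squares problem}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent{\bf Abstract.}
The convergence of block-splitting methods for the indefinite least squares problem depends on the eigenvalues of $Q=(A_1^TA_1)^{-1}A_2^TA_2$ and deteriorates as the largest one approaches $1$. We determine how many reweighted rows of the data are needed for a preconditioner that does not deteriorate. Suppose the eigenvalues of $Q$ are bounded by $1>\mu_1\ge\dots\ge\mu_n\ge0$, and let $0<\delta\le1$. In the worst case, and up to absolute constants, the number of rows necessary and sufficient for a preconditioned condition number $1+\delta$ is the number of pairs $i\le j$ with
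\[
\delta^2\, i\,(1-\mu_i)(1-\mu_j)\le 1 .
\]
This extends the Batson--Spielman--Srivastava theorem to positive definite differences of Gram matrices. The upper bound follows from a theorem on approximating a matrix product by row selection, which is worst-case optimal for all prescribed bounds on the singular values of the factors. The construction is deterministic. The results concern the size of the preconditioner and not its set-up time.

\section{Introduction}

Let $A\in\R^{m\times n}$ and $b\in\R^m$. The indefinite least squares (ILS) problem is
\begin{equation}\label{ils}
\min_{x\in\R^n}(b-Ax)^TJ(b-Ax),\qquad
J=\begin{pmatrix}I_p&0\\0&-I_q\end{pmatrix},\quad
A=\begin{pmatrix}A_1\\A_2\end{pmatrix},
\end{equation}
where $A_1$ has $p$ rows and $A_2$ has $q=m-p$ rows. It arises in total least squares and in $H^\infty$ smoothing \cite{CGS}. Put
\[
P=A_1^TA_1,\qquad N=A_2^TA_2,\qquad M=A^TJA=P-N .
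\]
We always assume that $M$ is symmetric positive definite (SPD). Then \eqref{ils} has the unique solution $x^*=M^{-1}A^TJb$, and the eigenvalues of $Q=P^{-1}N$ lie in $[0,1)$.

Direct methods were given by Chandrasekaran et al.\ \cite{CGS} and Bojanczyk et al.\ \cite{BHP}. For large problems, Liu and Liu \cite{LL} studied block SOR methods, and Zhang and Li \cite{ZL} studied randomized splitting methods. Salkuyeh \cite{Sal} introduced the parameterized block-splitting (PBS) method. With its auxiliary unknowns eliminated, it reads
\begin{equation}\label{pbs}
y^{(k)}=\alpha x^{(k)}-(\alpha-1)x^{(k-1)},\qquad
x^{(k+1)}=y^{(k)}+P^{-1}A^TJ(b-Ay^{(k)}).
\end{equation}
He proved that its optimal convergence factor is $1-\sqrt{1-\mu_{\max}}$, where $\mu_{\max}$ is the largest eigenvalue of $Q$. Inexact and regularized block preconditioners were proposed later \cite{KS,Kha}.

This factor tends to $1$ with $\mu_{\max}$, because $P$ does not reflect the cancellation between the two blocks of rows. It is natural to ask how much of the data a preconditioner must contain to reflect it. We study \emph{row-selection preconditioners}
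\[
M_W=A^TWJA,\qquad W=\diag(w),\quad w\ge0,
\]
where $w$ has few nonzero entries, and we require
\begin{equation}\label{goal}
M\preceq M_W\preceq(1+\delta)M .
\end{equation}
Such an $M_W$ is the normal matrix of a smaller ILS problem whose rows are rescaled rows of $A$.

Given $1>\mu_1\ge\dots\ge\mu_n\ge0$, let $\mathcal C(\mu)$ be the class of problems \eqref{ils}, with any number of rows, such that the $j$th largest eigenvalue of $Q$ is at most $\mu_j$ for all $j$. Let $s(\mu,\delta)$ be the least $s$ such that every problem in $\mathcal C(\mu)$ admits \eqref{goal} with at most $s$ nonzero weights. Write
\[
d_j=\frac1{1-\mu_j}.
\]

Earlier work gives three bounds for $\delta\le1$. Carath\'eodory's theorem gives $s(\mu,\delta)\le n(n+1)/2$; see \cite{MJF} for its use in least squares. The theorem of Batson, Spielman and Srivastava \cite{BSS}, applied to $A_1$ and $A_2$ separately, gives $O(nd_1^2/\delta^2)$. Its stable-rank version, due to Cohen, Nelson and Woodruff \cite{CNW}, gives $O(d_1\sum_jd_j/\delta^2)$. This last theorem is the closest earlier result that we know. The second and third bounds tend to infinity as $\mu_1\to1$. Random sampling for indefinite matrices of the form $A^TDA$ was studied by Feng et al.\ \cite{FRW}.

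In this paper we prove that, for every $\mu$ and every $0<\delta\le1$,
\begin{equation}\label{main}
s(\mu,\delta)\asymp K(\mu,\delta):=\#\bigl\{(i,j):\ 1\le i\le j\le n,\ \ \delta^2\,i\,(1-\mu_i)(1-\mu_j)\le1\bigr\}.
\end{equation}
No logarithmic factor is lost. For instance, if $1-\mu_j=j/n$ for $j\ge2$, then $s(\mu,1)\asymp n^{3/2}$ however close $\mu_1$ is to $1$, while none of the three bounds above is better than order $n^2$. We also find the order of $s(\mu,\delta)$ for every $\delta>0$ when only a bound on $\mu_{\max}$ is prescribed.

The upper bound comes from a general result on matrix products, which replaces the stable ranks in \cite{CNW} by a worst-case optimal function of all the singular values. The idea is to reproduce exactly a staircase-shaped set of entries of the product, written in the bases of singular vectors. The error is then triangular, and a triangular matrix can be rescaled without increasing its norm.

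We write $\|\cdot\|$ for the Euclidean and spectral norms, $\sigma_i(\cdot)$ for the $i$th largest singular value, $e_i$ for the coordinate vectors and $\one$ for the vector of ones. The relation $X\preceq Y$ means that $Y-X$ is positive semidefinite. Constants implied by $O$ and $\asymp$ are absolute unless stated otherwise, and we have not optimized them. Arithmetic is exact.

Section \ref{sec2} presents the selection method for matrix products and proves its optimality. Section \ref{sec3} treats the induced preconditioner and proves \eqref{main}. Section \ref{sec4} gives examples, and Section \ref{sec5} concludes.

\section{The proposed row selection method}\label{sec2}

Let $\beta_1\ge\dots\ge\beta_{n_1}>0$ and $\gamma_1\ge\dots\ge\gamma_{n_2}>0$. Call $B\in\R^{m\times n_1}$, $C\in\R^{m\times n_2}$ an \emph{admissible pair} if $\sigma_i(B)^2\le\beta_i$ and $\sigma_j(C)^2\le\gamma_j$ for all $i,j$. We seek a sparse $w$ with
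\begin{equation}\label{prod}
\|B^TWC-B^TC\|\le\varepsilon .
\end{equation}
The relevant quantity is $H_\varepsilon=H_\varepsilon(\beta,\gamma)=\sum_jh_j+\sum_ih_i'$, where
\[
h_j=\max_{i\le n_1}\min\{i,\ \beta_i\gamma_j/\varepsilon^2\},\qquad
h_i'=\max_{j\le n_2}\min\{j,\ \beta_i\gamma_j/\varepsilon^2\}.
\]
By definition,
\begin{equation}\label{scale}
H_\varepsilon\le c^2H_{c\varepsilon}\qquad(c\ge1).
\end{equation}
To relate $H_\varepsilon$ to a count of pairs, put
\[
\Phi_\varepsilon(\beta,\gamma)=\#\{(i,j): i\le j,\ \beta_i\gamma_j\ge\varepsilon^2i\},\qquad
V_\varepsilon(\beta,\gamma)=\sum_j\min\{1,\beta_1\gamma_j/\varepsilon^2\}.
\]
For fixed $j$, the indices $i$ with $\beta_i\gamma_j\ge\varepsilon^2i$ form an initial segment $1,\dots,r_j$. Hence $r_j\le h_j\le r_j+\min\{1,\beta_1\gamma_j/\varepsilon^2\}$. If $j<i\le r_j$, then $(j,i)$ is counted in $\Phi_\varepsilon(\gamma,\beta)$. Therefore
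\begin{equation}\label{count}
\Phi_\varepsilon(\beta,\gamma)\le\sum_jh_j\le\Phi_\varepsilon(\beta,\gamma)+\Phi_\varepsilon(\gamma,\beta)+V_\varepsilon(\beta,\gamma).
\end{equation}

We need two lemmas for the upper bound. The first is the theorem of \cite{CNW} with linear side conditions added. Its proof combines the weighted barrier of \cite{CNW}, the partial coloring scheme of Reis and Rothvoss \cite{RR}, and the deterministic walk of Pesenti and Vladu \cite{PV} and Lau et al.\ \cite{LWZ}. Linear side conditions also appear in \cite{LWZ}.

\begin{lemma}\label{walk}
Let $Z_0=\sum_{\ell=1}^m z_\ell z_\ell^T$, let $g\ge\max\{1,\|Z_0\|\}$, and let $L\in\R^{r\times m}$. There is a vector $w\ge0$ with at most $\nu_0=\max\{8(r+3),\,10^6g\tr Z_0\}$ nonzero entries such that
\[
Lw=L\one,\qquad\Bigl\|\sum_\ell w_\ell z_\ell z_\ell^T-Z_0\Bigr\|\le1 .
\]
\end{lemma}

\begin{proof}
If $Z_0=0$, this is Carath\'eodory's theorem for cones, so assume $Z_0\ne0$. We start from $w=\one$ and reduce the support in stages. Suppose that $w$ has $\nu>\nu_0$ nonzero entries. For those indices put $a_\ell=\sqrt{w_\ell}\,z_\ell$, and let $Z=\sum a_\ell a_\ell^T$. Assume inductively that $\|Z\|\le2g$ and $\tr Z=\tr Z_0$. We work on the range of $Z$, so that $Z$ is SPD. Set
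\[
\omega=2g/\nu,\qquad\sigma=\sqrt{2\omega\tr Z}=2\sqrt{g\tr Z_0/\nu}.
\]

\emph{The potential.} For $x\in[-1,1]^\nu$ let $X=\sum x_\ell a_\ell a_\ell^T$ and
\[
\varphi(x)=\min_{\lambda>\|X\|}\bigl\{\lambda+\omega\tr\bigl(Z(R_++R_-)\bigr)\bigr\},\qquad R_\pm=(\lambda I\mp X)^{-1}.
\]
The minimum is attained because $Z$ is SPD. We have $\varphi(x)\ge\|X\|$ and $\varphi(0)=2\sigma$. Fix $x$ and the minimizing $\lambda$. Stationarity in $\lambda$, followed by the Cauchy--Schwarz inequality, gives
\[
\omega\tr\bigl(Z(R_+^2+R_-^2)\bigr)=1,\qquad\omega\tr\bigl(Z(R_++R_-)\bigr)\le\sigma .
\]
Define $\pi_\ell=\omega\sum_\pm a_\ell^TR_\pm ZR_\pm a_\ell$ and $\chi_\ell=\sum_\pm a_\ell^TR_\pm a_\ell$. Since $\tr(R_\pm ZR_\pm Z)\le2g\tr(ZR_\pm^2)$, we get
\[
\sum_\ell\pi_\ell\le2g,\qquad\sum_\ell\chi_\ell\le\sigma/\omega,\qquad\sum_\ell\sqrt{\pi_\ell\chi_\ell}\le\sqrt{\sigma\nu}.
\]
So at most $\nu/4$ indices have $\pi_\ell\chi_\ell>16\sigma/\nu$.

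\emph{One step.} Suppose that more than $\nu/2$ indices have $|x_\ell|<1$. Those among them with $\pi_\ell\chi_\ell\le16\sigma/\nu$ form a set $\mathcal F$ with $|\mathcal F|\ge\nu/4$. For $y$ supported on $\mathcal F$ put $Y=\sum y_\ell a_\ell a_\ell^T$, and impose the $r+3$ linear conditions
\[
\sum_\ell y_\ell w_\ell Le_\ell=0,\quad\tr Y=0,\quad x^Ty=0,\quad\tr\bigl(Z(R_+YR_+-R_-YR_-)\bigr)=0 .
\]
Since $r+3\le\nu/8$, they define a subspace of dimension at least $|\mathcal F|/2$. The quadratic form
\[
\psi(y)=\omega\sum_\pm\tr(ZR_\pm YR_\pm YR_\pm)
\]
is positive semidefinite, and $\psi(e_\ell)\le\pi_\ell\chi_\ell$. Its trace on the subspace is thus at most $16\sigma|\mathcal F|/\nu$. Hence the subspace contains a unit vector $y$ with $\psi(y)\le32\sigma/\nu$.

For $0\le t\le t_0:=\omega/(2\sigma)$ we have $\|tR_\pm^{1/2}YR_\pm^{1/2}\|\le t\sum\chi_\ell\le1/2$. In particular $\lambda>\|X+tY\|$. A symmetric matrix $E$ with $\|E\|\le1/2$ satisfies $(I-E)^{-1}\preceq I+E+2E^2$. Using the same $\lambda$ at $x+ty$, we obtain
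\[
\varphi(x+ty)\le\varphi(x)+2t^2\psi(y)\le\varphi(x)+64\sigma t^2/\nu,\qquad\|x+ty\|^2=\|x\|^2+t^2 .
\]
Move to $x+ty$, with the largest $t\le t_0$ that keeps this point in the cube.

\emph{One stage.} Start at $x=0$ and repeat the step. Each step either fixes a new coordinate at $\pm1$ or increases $\|x\|^2$ by $t_0^2$. After at most $\nu+\nu/t_0^2$ steps, at least $\nu/2$ coordinates equal $\pm1$, and
\[
\|X\|\le\varphi(x)\le2\sigma+64\sigma\|x\|^2/\nu\le66\sigma .
\]
Changing the sign of $x$ if necessary, at least $\nu/4$ coordinates equal $-1$. Replace $w_\ell$ by $w_\ell(1+x_\ell)$. The new weights are nonnegative, and at most $3\nu/4$ of them are nonzero. The matrix $Z$ becomes $Z+X$, while $Lw$ and $\tr Z$ do not change.

\emph{All stages.} The successive values of $\nu$ exceed $\nu_0$, and each is at most $3/4$ of the previous one. The accumulated error is therefore always at most
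\[
\frac{132\sqrt{g\tr Z_0/\nu_0}}{1-\sqrt{3/4}}<1 .
\]
This gives $\|Z\|\le g+1\le2g$, which closes the induction. We stop when $\nu\le\nu_0$.
\end{proof}

The second lemma uses a Fourier averaging argument familiar from matrix perturbation theory \cite{BDM}.

\begin{lemma}\label{tri}
Let $S=\diag(s_i)$ and $T=\diag(t_j)$ have positive diagonal entries. If $F_{ij}=0$ whenever $s_it_j<1$, then $\|S^{-1/2}FT^{-1/2}\|\le\|F\|$.
\end{lemma}

\begin{proof}
Let $\mathrm i$ be the imaginary unit. The characteristic function of the Cauchy distribution gives $u^{-1/2}=\int_\R u^{\mathrm i\xi/2}\,\frac{d\xi}{\pi(1+\xi^2)}$ for $u\ge1$. Comparing entries, we find
\[
S^{-1/2}FT^{-1/2}=\int_\R S^{\mathrm i\xi/2}\,F\,T^{\mathrm i\xi/2}\,\frac{d\xi}{\pi(1+\xi^2)} .
\]
The matrices $S^{\mathrm i\xi/2}$ and $T^{\mathrm i\xi/2}$ are unitary, and the measure has total mass one.
\end{proof}

\begin{theorem}\label{upper}
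Let $(B,C)$ be admissible, let $\varepsilon>0$ satisfy $\varepsilon^2\le\beta_1\gamma_1$, and let $L\in\R^{r\times m}$. There is a vector $w\ge0$ with $O(H_\varepsilon+r)$ nonzero entries that satisfies \eqref{prod} and $Lw=L\one$.
\end{theorem}

\begin{proof}
Replacing $B$ by $B/\varepsilon$ and $\beta$ by $\beta/\varepsilon^2$, we may take $\varepsilon=1$. Write $H=H_1$, and note that $H\ge1$. After orthogonal changes of the column bases, $B^TB\preceq\diag(\beta)$ and $C^TC\preceq\diag(\gamma)$.

Extend both sequences by zeros, and let $k\ge1$ be the largest index with $\beta_k\gamma_k\ge k$. Then $\beta_{k+1}\gamma_{k+1}<k+1$. By continuity there are $\tau_1\in[\beta_{k+1},\beta_k]$ and $\tau_2\in[\gamma_{k+1},\gamma_k]$ with $k\le\tau_1\tau_2\le k+1$. Replacing $(B,C,\beta,\gamma)$ by $(cB,C/c,c^2\beta,\gamma/c^2)$ changes neither \eqref{prod} nor the numbers $h_j,h_i'$. So we may assume that $\tau_1=\tau_2=\tau$, where $k\le\tau^2\le2k$. For $i\le n_1$ and $j\le n_2$ define
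\begin{equation}\label{st}
s_i=\begin{cases}\tau/\beta_i,&i\le k,\\ 2h_i'/(\tau\beta_i),&i>k,\end{cases}
\qquad
t_j=\begin{cases}\tau/\gamma_j,&j\le k,\\ 2h_j/(\tau\gamma_j),&j>k.\end{cases}
\end{equation}

If $j\le k$, then $h_j\ge\min\{k,\beta_k\gamma_j\}=k\ge\tau^2/2$. If $j>k$, then $h_j\le k+1\le2\tau^2$, because $\beta_i\gamma_j<k+1$ for all $i>k$. In this case also $\tau\gamma_j\le\tau^2\le2k$, so $h_j\ge\min\{k,\tau\gamma_j\}\ge\tau\gamma_j/2$. Consequently
\begin{equation}\label{tprop}
t_j\gamma_j\le\min\{4\tau,\,2h_j/\tau\}\quad\text{for all }j,\qquad t_j\ge1\quad\text{for }j>k .
\end{equation}
The same statements hold for $s_i$, $\beta_i$ and $h_i'$.

Next we count the set $\Lambda=\{(i,j):s_it_j<1\}$. By \eqref{tprop}, it contains no pair with $i,j>k$. A pair with $i,j\le k$ satisfies $i\le h_j$. If $(i,j)\in\Lambda$ and $i\le k<j$, then $s_it_j=2h_j/(\beta_i\gamma_j)<1$. Thus $\beta_i\gamma_j>h_j\ge\min\{i,\beta_i\gamma_j\}$, which forces $i\le h_j$. In the same way, $j\le k<i$ forces $j\le h_i'$. Hence $|\Lambda|\le H$.

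Let $z_\ell^T$ be the rows of $(BS^{1/2},\ CT^{1/2})$, and let $Z_0=\sum z_\ell z_\ell^T$. By \eqref{tprop},
\[
\|Z_0\|\le\|BS^{1/2}\|^2+\|CT^{1/2}\|^2\le8\tau,\qquad\tr Z_0\le2H/\tau .
\]
Apply Lemma \ref{walk} with $g=8\tau$. As side conditions take $Lw=L\one$ and
\begin{equation}\label{exact}
(B^TWC)_{ij}=(B^TC)_{ij},\qquad(i,j)\in\Lambda .
\end{equation}
Since $g\tr Z_0\le16H$ and $|\Lambda|\le H$, the resulting $w$ has $O(H+r)$ nonzero entries. The matrix $F=S^{1/2}(B^TWC-B^TC)T^{1/2}$ is a block of $\sum w_\ell z_\ell z_\ell^T-Z_0$, so $\|F\|\le1$. It vanishes on $\Lambda$ by \eqref{exact}, and Lemma \ref{tri} gives \eqref{prod}.
\end{proof}

\begin{remark}
Since $h_j\le\beta_1\gamma_j/\varepsilon^2$ and $h_i'\le\beta_i\gamma_1/\varepsilon^2$, Theorem \ref{upper} contains the row-selection bound $O\bigl((\beta_1\sum\gamma_j+\gamma_1\sum\beta_i)/\varepsilon^2\bigr)$ of \cite{CNW}. For $n_1=1$, problem \eqref{prod} is a quadrature problem. In that setting, matching the leading coordinates exactly and bounding the remainder is an established idea; see \cite{HOL}.
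\end{remark}

To prove optimality, we place disjoint rectangles under the staircase.

\begin{lemma}\label{pack}
For every $\eta>0$ there is a possibly empty family of rectangles $\cI_a\times\cJ_a\subseteq\{1,\dots,n_1\}\times\{1,\dots,n_2\}$ such that
\begin{itemize}
\item[(i)] all the sets $\cI_a$ and $\cJ_a$ are mutually disjoint, and their sizes are powers of two;
\item[(ii)] $\beta_i\gamma_j\ge\eta^2|\cI_a|$ for $(i,j)\in\cI_a\times\cJ_a$;
\item[(iii)] $\Phi_\eta(\beta,\gamma)\le3V_\eta(\beta,\gamma)+64\sum_a|\cI_a||\cJ_a|$.
\end{itemize}
\end{lemma}

\begin{proof}
Assume $\Phi_\eta>0$. For $2^a\le n_1$ let $l_a=\#\{j:\beta_{2^a}\gamma_j\ge\eta^22^a\}$. These numbers are nonincreasing, and $l_0\le V_\eta$. Let $a_*$ be the largest $a$ with $l_a\ge2^a$. A pair counted by $\Phi_\eta$ with $2^a\le i<2^{a+1}$ has $2^a\le j\le l_a$. Therefore
\[
\Phi_\eta\le\sum_{a=0}^{a_*}2^al_a\le3V_\eta+\sum_{a=2}^{a_*}2^al_a .
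\]
If $a_*<2$, we are done. Otherwise reset $l_{a_*+1}=0$. For $2\le a\le a_*$, let $\cI_a$ consist of the $2^{a-2}$ odd integers in $(2^{a-1},2^a]$. Let $c_a$ be the number of even integers in $(l_{a+1},l_a]$, and let $\cJ_a$ be a largest set of them whose size is a power of two. Omit $a$ if $c_a=0$. Then (i) and (ii) hold. Moreover $|\cJ_a|\ge c_a/2$ and $l_a\le4\lfloor l_a/2\rfloor=4\sum_{a'\ge a}c_{a'}$. Thus
\[
\sum_{a=2}^{a_*}2^al_a\le8\sum_{a=2}^{a_*}2^ac_a\le64\sum_a|\cI_a||\cJ_a| .\qedhere
\]
\end{proof}

\begin{theorem}\label{lower}
If $\varepsilon>0$ and $8\varepsilon^2\le\beta_1\gamma_1$, there is an admissible pair for which every real vector $w$ satisfying \eqref{prod} has at least $H_\varepsilon/4000$ nonzero entries.
\end{theorem}

\begin{proof}
Let $s$ be the maximum, over admissible pairs with any number of rows, of the least number of nonzero real weights satisfying \eqref{prod}. It is finite by Theorem \ref{upper}, and $s\ge1$ because $\beta_1\gamma_1>\varepsilon^2$.

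We first show that $V_\varepsilon(\beta,\gamma)\le33s$. This is clear if $n_2=1$. Otherwise, for $j\ge2$ put $\gamma_j'=\min\{\gamma_j,\varepsilon^2/\beta_1\}$, $\Gamma=\sum_{j\ge2}\gamma_j'$ and $\pi_j=\gamma_j'/\Gamma$. For each $j\ge2$, give $B$ and $C$ the rows
\[
\sqrt{\beta_1\pi_j}\,e_1^T\qquad\text{and}\qquad\bigl(\sqrt{\gamma_1\pi_j}\,e_1+\sqrt{\gamma_j'}\,e_j\bigr)^T/\sqrt2 .
\]
Then $B^TB\preceq\diag(\beta)$ and $C^TC\preceq\diag(\gamma)$. The $(1,1)$ entry of $B^TWC$ is $\sqrt{\beta_1\gamma_1/2}\,\sum w_j\pi_j$, so \eqref{prod} implies $\sum w_j\pi_j\ge1/2$. The other entries of the first row are $\sqrt{\beta_1\Gamma/2}\,w_j\pi_j$. Their Euclidean norm is at most $\varepsilon$ for $w=\one$, and hence at most $2\varepsilon$ under \eqref{prod}. With at most $s$ nonzero weights, the Cauchy--Schwarz inequality shows that this norm is at least $\sqrt{\beta_1\Gamma/(8s)}$. Hence $V_\varepsilon=1+\beta_1\Gamma/\varepsilon^2\le1+32s\le33s$.

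Now take the rectangles of Lemma \ref{pack} with $\eta=2\varepsilon$. For a rectangle $\cI\times\cJ$, let $\beta_\cI=\min_{i\in\cI}\beta_i$ and $\gamma_\cJ=\min_{j\in\cJ}\gamma_j$. For each of its pairs $(i,j)$, give $B$ the row $\sqrt{\beta_\cI/|\cJ|}\,e_i^T$ and $C$ the row $\sqrt{\gamma_\cJ/|\cI|}\,e_j^T$. The resulting pair is admissible.

If more than half of the weights of a rectangle vanish, the corresponding block of the error has squared Frobenius norm above $\beta_\cI\gamma_\cJ/2\ge2\varepsilon^2|\cI|$. Its rank is at most $|\cI|$, so \eqref{prod} fails. Thus $\sum|\cI_a||\cJ_a|\le2s$, and (iii) gives $\Phi_{2\varepsilon}(\beta,\gamma)\le227s$.

Both estimates also hold with $\beta$ and $\gamma$ exchanged. By \eqref{scale} and \eqref{count}, $H_\varepsilon\le4H_{2\varepsilon}\le8(2\cdot227+33)s<4000s$.
\end{proof}

\section{The row-selection preconditioner}\label{sec3}

We return to the ILS problem. Since $K(\mu,\delta)=\Phi_\delta(d,d)$, inequality \eqref{count} gives
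\begin{equation}\label{HK}
2K(\mu,\delta)\le H_\delta(d,d)\le4K(\mu,\delta)+2n .
\end{equation}
For $\delta\le1$ all the pairs $(1,j)$ are counted, so $K(\mu,\delta)\ge n$. Partition $W=\diag(W_1,W_2)$ and $b$ conformally with $A$.

\begin{theorem}\label{ilsupper}
Let $0<\delta\le1$. Every problem in $\mathcal C(\mu)$ has weights $w\ge0$, of which $O(K(\mu,\delta))$ are nonzero, with the following properties.
\begin{itemize}
\item[(i)] For all $t\in[0,1]$,
\[
P-tN\preceq A_1^TW_1A_1-tA_2^TW_2A_2\preceq(1+\delta)(P-tN).
\]
In particular, \eqref{goal} holds.
\item[(ii)] The reduced problem $\min_x(b-Ax)^TWJ(b-Ax)$ has the same solution $x^*$ as \eqref{ils}.
\end{itemize}
\end{theorem}

\begin{proof}
Let $\lambda_j\le\mu_j$ be the eigenvalues of $Q$. Those of $M^{-1}P$ are $1/(1-\lambda_j)$, and those of $M^{-1}N$ are $\lambda_j/(1-\lambda_j)$. Both are at most $d_j$. So for $i=1,2$, the pair $B=C=A_iM^{-1/2}$ is admissible with $\beta=\gamma=d$. Apply Theorem \ref{upper} to it with $\varepsilon=\delta/6$ and the $n$ side conditions
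\[
A_i^TW_i(b_i-A_ix^*)=A_i^T(b_i-A_ix^*).
\]
By \eqref{scale} and \eqref{HK}, $H_{\delta/6}(d,d)\le216K(\mu,\delta)$, which bounds the number of rows. We obtain
\[
-\tfrac\delta6M\preceq A_i^TW_iA_i-A_i^TA_i\preceq\tfrac\delta6M,\qquad i=1,2 .
\]
Since $M\preceq P-tN$, the middle matrix in (i) lies between $(1-\delta/3)(P-tN)$ and $(1+\delta/3)(P-tN)$. Divide all the weights by $1-\delta/3$. Then (i) follows from $(1+\delta/3)/(1-\delta/3)\le1+\delta$. The side conditions give $A^TWJ(b-Ax^*)=0$, and $M_W$ is SPD. This proves (ii).
\end{proof}

By part (i), one selection serves the whole family of problems obtained by scaling down $A_2$. If (ii) is not needed, its side conditions can be dropped, and the weights do not depend on $b$. The construction is then as follows.

\medskip
\noindent\textbf{Algorithm 1.} Construction of $M_W$
\begin{itemize}
\item[1.] Compute $G$ such that $G^TMG=I$ and $G^TPG$ is diagonal and nonincreasing.
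\item[2.] For $B=C=A_1G$, with $\beta=\gamma=d$ and $\varepsilon=\delta/6$, normalize as in the proof of Theorem \ref{upper} and form \eqref{st} and $\Lambda$.
\item[3.] Obtain $W_1$ from the walk of Lemma \ref{walk} under the conditions \eqref{exact}.
\item[4.] Obtain $W_2$ in the same way from $A_2G$, and divide all weights by $1-\delta/3$.
\end{itemize}

In Lemma \ref{walk} we have $t_0^{-2}=4\nu\tr Z/g\le8\nu^2$, so the walk takes $O(m^3)$ steps in total. Each step requires one monotone scalar equation, one symmetric eigenvalue problem and polynomially many further operations. Algorithm 1 costs more than a direct solution of \eqref{ils}. Its purpose is to show which sizes can be attained.

\begin{remark}
Replace $P$ by $M_W$ in \eqref{pbs}. As in \cite{Sal}, the eigenvalues $\lambda$ of the iteration satisfy $\lambda^2-\alpha\xi\lambda+(\alpha-1)\xi=0$. Here $\xi$ is an eigenvalue of $I-M_W^{-1}M$, so $0\le\xi\le\delta/(1+\delta)$. For $\alpha=2/(1+(1+\delta)^{-1/2})$ the discriminant is nonpositive, and
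\[
|\lambda|=\sqrt{(\alpha-1)\xi}\le1-(1+\delta)^{-1/2}.
\]
For $\delta=1$ the convergence factor is below $0.293$, whatever the value of $\mu_{\max}$.
\end{remark}

The next theorem shows that the size in Theorem \ref{ilsupper} cannot be reduced, even for very sparse problems and with weights of either sign. Disjoint dense bipartite blocks were used for lower bounds in the definite case by Andoni et al.\ \cite{And}. Here the blocks are unbalanced and their shapes follow the spectrum.

\begin{theorem}\label{ilslower}
For every $\mu$ and every $\delta>0$ there is a problem in $\mathcal C(\mu)$ for which every real vector $w$ satisfying \eqref{goal} has at least
\[
\max\Bigl\{n,\ \frac{H_\delta(d,d)}{2\cdot10^4}\Bigr\}\ \ge\ 10^{-4}K(\mu,\delta)
\]
nonzero entries. In this problem $A_2$ is diagonal and each row of $A_1$ has at most two nonzero entries.
\end{theorem}

\begin{proof}
Let $\zeta=\sqrt{2\min\{\delta,\delta^2\}}$, and define $\theta\in(0,1)$ by $\theta^2/(1-\theta^2)=\zeta^2$. Then
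\begin{equation}\label{theta}
\frac{\theta}{1-\theta}=\zeta\sqrt{1+\zeta^2}+\zeta^2\le\zeta+2\zeta^2\le6\delta .
\end{equation}
Take the rectangles of Lemma \ref{pack} with $\beta=\gamma=d$ and $\eta=6\delta$.

\emph{The problem.} Consider one rectangle, and name its sides $\cI$ and $\cJ$ so that $k=|\cI|\le l=|\cJ|$. Let $d_\cI$ and $d_\cJ$ be the least values of $d$ on these sets. Then $d_\cI d_\cJ\ge36\delta^2k$. By \eqref{theta} there are positive numbers
\[
u_\cI\le(1-\theta)d_\cI,\qquad u_\cJ\le(1-\theta)d_\cJ,\qquad u_\cI u_\cJ=\theta^2k .
\]
Let $U$, indexed by $\cI\times\cJ$, consist of $k$ rows of a Hadamard matrix of order $l$. Thus $U_{ij}=\pm1$ and $UU^T=lI$. For each $(i,j)\in\cI\times\cJ$, include in $A_1$ the row
\begin{equation}\label{rows}
\sqrt{u_\cI/l}\;e_i^T+U_{ij}\sqrt{u_\cJ/k}\;e_j^T .
\end{equation}
The Gram matrix of these rows has diagonal blocks $u_\cI I$ and $u_\cJ I$, and off-diagonal block $\theta U/\sqrt l$.

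Do this for all the rectangles, and let $D_1,\dots,D_n$ be the diagonal entries of the resulting Gram matrix. Then $0\le D_j\le(1-\theta)d_j$. With $x_+=\max\{x,0\}$, append to $A_1$ the rows $\sqrt{(1-D_j)_+}\,e_j^T$, and set $A_2=\diag\bigl(\sqrt{(D_j-1)_+}\bigr)$. Up to a permutation, $M$ is the direct sum of an identity matrix and the blocks
\[
\begin{pmatrix}I&\theta U/\sqrt l\\ \theta U^T/\sqrt l&I\end{pmatrix}.
\]
Hence $M\succeq(1-\theta)I$. Also $N\preceq(1-\theta)\diag(d_j-1)$. By the Courant--Fischer theorem, the $j$th largest eigenvalue of $M^{-1}N$ is at most $d_j-1=\mu_j/(1-\mu_j)$. So the problem belongs to $\mathcal C(\mu)$.

\emph{Half of the rows \eqref{rows} must be kept.} Suppose that \eqref{goal} holds. Put $E=M_W-M$ and $\|x\|_E=(x^TEx)^{1/2}$, so that $0\preceq E\preceq\delta M$. Fix a rectangle and an index $i\in\cI$, and let
\[
v=e_i-\frac\theta{\sqrt l}\sum_{j\in\cJ}U_{ij}e_j .
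\]
Then $(Mv)_j=0$ for $j\in\cJ$, and $v^TMv=1-\theta^2$. Let $z$ be the $M_W$-orthogonal projection of $v$ onto $\operatorname{span}\{e_j:j\in\cJ\}$. Since $z^TMz=\|z\|^2$ and $z^TMv=0$,
\[
\|z\|^2+\|z\|_E^2=z^TM_Wz=z^TM_Wv=z^TEv\le\|z\|_E\|v\|_E .
\]
This gives $\|z\|_E\le\|v\|_E$, and so $\|z\|^2\le\|v\|_E^2\le\delta(1-\theta^2)$. It also gives $\|z\|^2\le\delta\|z\|\sqrt{1-\theta^2}$. Together,
\[
\|z\|^2\le\min\{\delta,\delta^2\}(1-\theta^2)=\theta^2/2 .
\]

The $\cJ\times\cJ$ block of $M_W$ is diagonal, so $z_j=v_j+(M_W)_{ij}/(M_W)_{jj}$ for $j\in\cJ$. Only the row \eqref{rows} indexed by $(i,j)$ contributes to $(M_W)_{ij}$. If its weight is zero, then $z_j^2=\theta^2/l$. For each $i$, therefore, at most $l/2$ of these weights vanish.

\emph{The count.} Let $s$ be the number of nonzero weights. We have shown that $\sum|\cI_a||\cJ_a|\le2s$. Also $n\le s$, because $M_W$ is nonsingular. Lemma \ref{pack} gives $K(\mu,6\delta)\le3n+128s\le131s$. By \eqref{scale} and \eqref{HK},
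\[
H_\delta(d,d)\le36H_{6\delta}(d,d)\le36(4\cdot131+2)s<2\cdot10^4s .
\]
The last inequality in the statement follows from \eqref{HK}.
\end{proof}

Theorems \ref{ilsupper} and \ref{ilslower} prove \eqref{main}. For $\delta\ge1$, Theorem \ref{ilslower} and \eqref{scale} also give $s(\mu,\delta)\ge10^{-4}K(\mu,1)/\delta^2$. Thus any fixed bound on the condition number requires order $K(\mu,1)$ rows in the worst case.

\begin{remark}
The lower bound concerns the class $\mathcal C(\mu)$, and individual problems may need fewer rows. If $Q$ is a multiple of $I$, for example, then $M$ is a multiple of $P$, and $O(n/\delta^2)$ rows of $A_1$ suffice for $\delta\le1$.
\end{remark}

When only the largest eigenvalue is bounded, we can treat all condition numbers.

\begin{theorem}\label{flat}
Let $\mu_1=\dots=\mu_n=\bar\mu\in[0,1)$. For every $\delta>0$,
\[
s(\mu,\delta)\asymp n\min\Bigl\{n,\ 1+\frac1{\delta^2(1-\bar\mu)^2}\Bigr\}.
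\]
\end{theorem}

\begin{proof}
Here $H_\delta(d,d)=2n\min\{n,\delta^{-2}(1-\bar\mu)^{-2}\}$. The lower bound follows from Theorem \ref{ilslower}. For $\delta\le1$, the upper bound follows from Theorem \ref{ilsupper} and \eqref{HK}.

For $\delta>1$, choose $t\in[0,1]$ with $1-t\bar\mu=\min\{1,(1+\delta)(1-\bar\mu)/2\}$. Then
\[
M\preceq P-tN\preceq\frac{1-t\bar\mu}{1-\bar\mu}M\preceq\frac{1+\delta}2M .
\]
Apply Theorem \ref{ilsupper}, with $1$ in place of $\delta$, to the blocks $A_1$ and $\sqrt t\,A_2$, whose eigenvalue bound is $t\bar\mu$. After absorbing $t$ into $W_2$, we obtain \eqref{goal} with $O(n\min\{n,(1-t\bar\mu)^{-2}\})$ rows. Finally, $(1-t\bar\mu)^{-2}\le1+4\delta^{-2}(1-\bar\mu)^{-2}$.
\end{proof}

\section{Examples}\label{sec4}

The following examples evaluate the bounds analytically.

\begin{example}
For ordinary least squares, $\mu=0$ and $K(0,\delta)\asymp n\min\{n,\delta^{-2}\}$ for $\delta\le1$. Formula \eqref{main} recovers the order of the bound in \cite{BSS}, together with the Carath\'eodory limit $n^2$.
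\end{example}

\begin{example}
Suppose that at most $k$ eigenvalues of $Q$ exceed $1/2$, and take $\mu_j$ to be the eigenvalues themselves. A pair with $k<i\le j$ is counted in $K(\mu,1)$ only if $i\le4$. Hence $K(\mu,1)\le n\max\{k,4\}$. So $O(n(k+1))$ rows give condition number at most $2$, however close those $k$ eigenvalues are to $1$.
\end{example}

\begin{example}
Fix $a>0$. Let $1-\mu_j=(j/n)^a$ for $j\ge2$, and let $\mu_1\in[\mu_2,1)$ be arbitrary. Every pair counted in $K(\mu,1)$ has $i\le(n^2/j)^{a/(1+a)}$. Conversely, every pair $i\le j$ with $i\le n^{a/(1+a)}$ is counted. Summing over $j$ gives
\[
s(\mu,1)\asymp n^{2-1/(1+a)},
\]
with constants depending only on $a$. The order is $n^{3/2}$ for $a=1$ and $n^{5/3}$ for $a=2$. In both cases, the best of the three earlier bounds has order $n^2$.
\end{example}

\begin{example}
In the matrix product problem, let $\beta_j=\gamma_j=j^{-a}$ with $a>1$, and let $0<\varepsilon\le1$. Put $j_0=\varepsilon^{-2/a}$. Then $h_j\le(j_0/j)^{a/(1+a)}$ for $j\le j_0$, and $h_j\le(j_0/j)^a$ for $j>j_0$. The same holds for $h_j'$. By Theorem \ref{upper}, $O(\varepsilon^{-2/a})$ rows suffice in every dimension, with a constant depending only on $a$. The stable-rank bound is $O(\varepsilon^{-2})$.
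\end{example}

\section{Conclusions}\label{sec5}

For arbitrary bounds on the eigenvalues of $Q$ and $0<\delta\le1$, we have determined, up to absolute constants, the worst-case number of rows in a preconditioner for the ILS problem with condition number $1+\delta$. With this preconditioner, the PBS iteration has a convergence factor bounded away from $1$ independently of $\mu_{\max}$. The rows can be chosen so that the reduced problem has exactly the original solution. The same argument gives the optimal worst-case number of rows for approximating a matrix product in the spectral norm. Whether a selection of this size can be computed faster than $A^TJA$ itself remains open.

\end{document}
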